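\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prob}[thm]{Problem}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mzero}{\mathbf{0}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Score}{\mathtt{Score}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
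\newcommand{\mD}{\mathbf{D}}\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}\newcommand{\mK}{\mathbf{K}}\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}\newcommand{\mP}{\mathbf{P}}\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}\newcommand{\mU}{\mathbf{U}}\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}

\begin{document}

\title{Structured Matrix Recovery and\\ Inverse Symmetric $M$-Matrix Solvers by Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the matrix recovery theorem of Jambulapati, Shiragur and Sidford (2018). The theorem says that if a matrix is spectrally close to a nonnegative combination of given positive semidefinite matrices, then polylogarithmically many matrix-vector products suffice to find a combination that is almost as close. The proof has three steps:
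\begin{itemize}
\item A peeling rule, which keeps only the matrices that score at most a quarter of the average, solves packing semidefinite programs up to a polylogarithmic factor.
\item Averaging such crude solutions gives an accurate two-sided approximation.
\item Both steps can be run in the coordinates of a preconditioner, so the target matrix is never inverted or factored.
\end{itemize}
Earlier proofs call a width-independent semidefinite programming solver and approximate matrix exponentials and square roots. Ours needs only H\"older's inequality and the Gaussian trace estimator. It also gives the nearly linear time solver for inverse symmetric $M$-matrices, without using a Laplacian solver.
\end{abstract}

\section{Introduction}

The Laplacian of a graph with edge weights $w_{ij}\ge 0$ is $\lap=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top$. Since the work of Spielman and Teng \cite{ST04}, linear systems in $\lap$ can be solved in nearly linear time when the weights are given. In the following two settings a graph is present but its weights are hidden.

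\paragraph{Laplacian Pseudoinverses:} The input is $\lap^\dagger$, or the inverse of a symmetric $M$-matrix. One could read off the weights after inverting the input, but that is far slower than nearly linear time.

\paragraph{Perturbed Laplacians:} The input is spectrally close to a Laplacian. Its entries need not resemble those of a Laplacian, even in sign.

\medskip
Jambulapati, Shiragur and Sidford \cite{JSS18} obtained $\Ot(n^2)$ time solvers in both settings from a general recovery theorem. Suppose that some nonnegative combination of positive semidefinite (PSD) matrices $\mM_1,\dots,\mM_d$ lies between $\gamma\mB$ and $\mB$. They showed how to find one between $(1-\eps)\gamma\mB$ and $\mB$ with $\Ot((\eps\gamma)^{-O(1)})$ matrix-vector operations. Their proof adapts the moving barriers and the potential $\tr\exp((u\mI-\mX)^{-1})$ of Lee and Sun \cite{LS17}, on which Cheng and Ge \cite{CG18} had based a related result for graphs. Each of its steps calls the packing semidefinite programming (SDP) solver of \cite{ALO16}. Implementing the steps takes Cauchy estimates, approximate matrix square roots and inner linear system solves.

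The simplest later proof that we know is due to Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{JLMSST23}. It replaces the barriers by matrix multiplicative weights. It still approximates exponentials and square roots by polynomials, and it still calls a packing SDP solver \cite{ALO16,PTZ16,JLT20}. That solver carries the main difficulty, because it is what makes the iteration count independent of the width of the problem.

The proof given here calls no SDP solver. In its place we take a set $S$ of indices, give each $\mM_i$ the score $\tr(\mM_i(\sum_{j\in S}\mM_j)^{q-1})$ with $q\approx\log n$, and discard the indices scoring above a quarter of the average. This halves $\tr(\sum_{j\in S}\mM_j)^q$, so $S$ is soon empty. A weighted sum of the sets visited is then a polylogarithmic approximation to the packing optimum, with no step size, regret bound or binary search. An averaging loop, analyzed by the binomial expansion, turns this crude oracle into an accurate approximation. Both loops use only integer powers of matrices, which we apply exactly. Finally, we measure error additively against a preconditioner rather than relative to $\mB$. This removes the approximate square roots and the inner solves from the recovery theorem.

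Several ingredients come from earlier work. The reduction of a two-sided problem to a one-sided oracle, which is allowed to be weak, is from \cite{LS17}. Decreasing a trace power by removing terms of high score is the idea of the robust mean estimation filter of Diakonikolas, Kane, Kongsgaard, Li and Tian \cite{DKKLT22}, which rests on an inequality from \cite{JLT20} (Lemma~\ref{lem:mono} below). Peeling in batches against an average is familiar from densest subgraph algorithms \cite{BKV12}, and polynomial potentials from online learning \cite{CL03}. The sequence of regularized problems in Section~\ref{sec:solvers} follows \cite{LMP13,KLMMS14,JSS18}. A different crude packing solver, designed for graphs, appears in \cite{JLT25}. What we add is the charging argument that turns the filter into a packing oracle, and the additive formulation that needs no approximation of matrix functions.

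We prove the theorems with the full guarantees stated in \cite{JSS18}, and with explicit exponents. We do not match the sharper dependence on $\gamma$ that \cite{JLMSST23} obtains when the $\mM_i$ are given in factored form.

\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes notation and collects three facts about traces. Section~\ref{sec:results} states the results. Section~\ref{sec:solvers} derives them from one preconditioned approximation theorem, which Section~\ref{sec:build} proves. Appendix~\ref{sec:mfacts} contains the properties of $M$-matrices used in the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Basics}: For $S\subseteq[d]=\{1,\dots,d\}$, the indicator vector of $S$ is $\one_S$, and $w(S)=\sum_{i\in S}w_i$. The all-ones vector is $\one$, and $\nnz(\mA)$ counts the nonzero entries of $\mA$.

\textbf{Matrices}: We write $\preceq$ for the PSD order, $\|\mX\|$ for the operator norm, $\mX\bullet\mY$ for $\tr(\mX\mY)$, and $\mY\oplus\mZ$ for the block diagonal matrix with blocks $\mY$ and $\mZ$. Powers are taken before traces. A \emph{root} of $\mH$ is any matrix $\mC$, possibly rectangular, with $\mC\mC^\top=\mH$. If $\mH\succ\mzero$ has root $\mC$, then $\mH^{-1}$ has root $\mH^{-1}\mC$.

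\textbf{Dictionaries}: A \emph{dictionary} is a list of $n\times n$ PSD matrices $\mM_1,\dots,\mM_d$. We put $\cM(w)=\sum_iw_i\mM_i$ and call $\{\cM(w):w\ge0\}$ its \emph{cone}. We assume that no $\mM_i$ is zero; evaluating the quadratic forms at one Gaussian vector detects the zero matrices almost surely.

\textbf{Structured Matrices}: A \emph{Z-matrix} has nonpositive off-diagonal entries. The invertible symmetric $M$-matrices are the symmetric positive definite Z-matrices. Let $\lap_{ij}=(e_i-e_j)(e_i-e_j)^\top$. The cone of the $\lap_{ij}$ consists of the Laplacians, that is, the symmetric Z-matrices with zero row sums. Adding the $e_ie_i^\top$ gives the symmetric Z-matrices with nonnegative row sums.

\textbf{Running Times}: We count real arithmetic operations and Gaussian samples. An oracle call costs at least the length of its input and output. As in \cite{JSS18}, the algorithms are randomized. Each guarantee holds with probability at least $1-\zeta$, for any chosen $\zeta>0$. The notation $\Ot$ hides factors polylogarithmic in $n$, $d$, $1/\zeta$, the inverse accuracy parameters, and the condition bounds $\lambda/\mu$ and $\kappa$ below.

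\subsection{Trace Inequalities}

The first inequality drives the peeling. It is known \cite{JLT20,DKKLT22}, and we include its proof.

\begin{lem}\label{lem:mono}
If $\mzero\preceq\mX\preceq\mY$ and $q\ge2$ is an integer, then $\tr\mX^q\le\mX\bullet\mY^{q-1}$.
\end{lem}
\begin{proof}
Write $\mX=\sum_j\lambda_ju_ju_j^\top$ with the $u_j$ orthonormal. Jensen's inequality in the eigenbasis of $\mY$ gives $u_j^\top\mY^{q-1}u_j\ge(u_j^\top\mY u_j)^{q-1}\ge\lambda_j^{q-1}$. Multiply by $\lambda_j$ and sum over $j$.
\end{proof}

The second follows from H\"older's inequality for Schatten norms \cite[Section IV.2]{Bha97}, which states that $|\tr(\mF_1\cdots\mF_m)|\le\prod_j\|\mF_j\|_{r_j}$ whenever $r_j\in[1,\infty]$ and $\sum_j1/r_j=1$.

\begin{lem}\label{lem:binom}
Let $p\ge2$ be an integer, let $\mX\succeq\frac14\mI$, and let $\mE$ be symmetric with $p\|\mE\|\le\xi\le\frac14$. Then
\[
\tr(\mX+\mE)^p\le(1+16\xi^2)\tr\mX^p+p\,\mX^{p-1}\bullet\mE .
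\]
\end{lem}
\begin{proof}
Expand the power. By H\"older's inequality, a product with $j$ factors $\mE$ and $p-j$ factors $\mX$ has trace at most $\|\mE\|^j\tr\mX^{p-j}\le(4\|\mE\|)^j\tr\mX^p$. To finish, note that $\sum_{j\ge2}\binom pj(4\|\mE\|)^j\le e^{4\xi}-1-4\xi\le16\xi^2$.
\end{proof}

\subsection{Trace Estimation}

Randomness enters only through the following standard Chernoff bound.

\begin{fact}[Gaussian trace estimator \cite{AT11}]\label{fact:trace}
Let $\mN\succeq\mzero$ and $\xi,\zeta\in(0,1)$. For a suitable $s=O(\xi^{-2}\log(2/\zeta))$, independent of $\mN$, the average of $g^\top\mN g$ over $s$ independent standard Gaussian vectors $g$ lies in $[(1-\xi)\tr\mN,(1+\xi)\tr\mN]$ with probability at least $1-\zeta$.
\end{fact}

\section{Overview of Results}\label{sec:results}

The central problem of \cite{JSS18} is the following. The statements in this section carry the same numbers as they do there, except for Theorem~\ref{thm:pre}, which is our intermediate result.

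\begin{prob}[\textbf{Spectral Approximation Problem}]\label{prob:main}
We are given $\gamma\in(0,1]$, $\eps\in(0,1)$, and oracle access to a dictionary and a matrix $\mB\succ\mzero$. Some unknown $w^*\ge0$ satisfies $\gamma\mB\preceq\cM(w^*)\preceq\mB$. For any $x\in\R^n$ and $\alpha\in\R^d$, the oracles return
\begin{itemize}
\item the product $\mB x$, in time $\T_{\mB}$;
\item the product $\cM(\alpha)x$, in time $\T_{MV}$;
\item all $d$ numbers $x^\top\mM_ix$, in time $\T_{QF}$.
\end{itemize}
The task is to find $w\ge0$ with $(1-\eps)\gamma\mB\preceq\cM(w)\preceq\mB$.
\end{prob}

The main theorem has two forms, which differ in the further oracles allowed.

\begin{thm}[\textbf{Spectral Approximation}]\label{thm:approx}
Suppose that $\mB^{-1}$ can be applied in time $\T_{\mB^{-1}}$ and a root of $\mB$ in time $\T_{SQ}$. Then Problem~\ref{prob:main} can be solved in time
\[
\Ot\big((\eps\gamma)^{-5}(\T_{\mB}+\T_{\mB^{-1}}+\T_{SQ}+\T_{MV}+\T_{QF})\big).
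\]
\end{thm}

\begin{thm}[\textbf{Matrix Recovery}]\label{thm:recovery}
Suppose that, for every $\alpha\ge0$ with $\cM(\alpha)\succ\mzero$, we can apply $\cM(\alpha)^{-1}$ in time $\T_{solve}$ and a root of $\cM(\alpha)$ in time $\T_{root}$. Suppose also that we are given $\beta\ge0$ and $\lambda,\mu>0$ with $\frac\gamma\lambda\mB\preceq\cM(\beta)\preceq\frac1\mu\mB$. Then Problem~\ref{prob:main} can be solved in time
\[
\Ot\big(\eps^{-5}\gamma^{-10}(\T_{\mB}+\T_{MV}+\T_{QF}+\T_{solve}+\T_{root})\big).
\]
\end{thm}

We obtain both from one statement, in which the inverse and the root are those of a preconditioner.

\begin{thm}[\textbf{Preconditioned Approximation}]\label{thm:pre}
Suppose that $\theta\mH\preceq\mB\preceq\mH$ for a known $\theta\in(0,1]$, and that $\mH^{-1}$ and a root of $\mH^{-1}$ can be applied in time $\T_{pre}$. Then Problem~\ref{prob:main} can be solved in time
\[
\Ot\big((\eps\gamma\theta)^{-5}(\T_{\mB}+\T_{pre}+\T_{MV}+\T_{QF})\big).
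\]
\end{thm}

Theorem~\ref{thm:approx} is the case $\mH=\mB$, $\theta=1$. The perturbed Laplacian solver of \cite{JSS18} is an application of Theorem~\ref{thm:recovery} with a Laplacian solver as the oracle, and we do not repeat it. We do reprove the two applications to inverses, since Theorem~\ref{thm:pre} frees them from Laplacian solvers.

\begin{thm}[\textbf{Inverse $M$-Matrices}]\label{thm:mmatrix}
Given the inverse $\mA$ of a symmetric $M$-matrix, an upper bound $\kappa$ on its condition number, and $\eps\in(0,1)$, we can find $\mG$ with $(1-\eps)\mA^{-1}\preceq\mG\preceq\mA^{-1}$ in time $\Ot(\eps^{-5}\nnz(\mA))$. Linear systems in $\mA$ can be solved in time $\Ot(\nnz(\mA))$.
\end{thm}

\begin{thm}[\textbf{Laplacian Pseudoinverses}]\label{thm:lap}
Given $\mA=\lap^\dagger$, where the nonzero edge weights of $\lap$ have polynomially bounded ratios, and $\eps\in(0,1)$, we can find a Laplacian $\mG$ with $(1-\eps)\lap\preceq\mG\preceq\lap$ in time $\Ot(\eps^{-5}n^2)$. Consistent linear systems in $\mA$ can be solved in time $\Ot(n^2)$.
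\end{thm}

\section{Recovery Algorithms and Solvers}\label{sec:solvers}

This section assumes Theorem~\ref{thm:pre}. Both subsections add a regularizer, halve it repeatedly, and use each answer as the next preconditioner. We may assume that $\eps\le1/2$.

\subsection{Recovery from Matrix-Vector Products}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
For $t\ge0$ let $\mB_t=\mB+t\cM(\beta)$. Then $\gamma\mB_t\preceq\cM(w^*+t\beta)\preceq\mB_t$, so each $\mB_t$ is an instance of Problem~\ref{prob:main}. Call $u\ge0$ \emph{good for $t$} if $\frac\gamma2\mB_t\preceq\cM(u)\preceq\mB_t$. Since $\lambda\cM(\beta)\succeq\gamma\mB$, the vector $\lambda\beta$ is good for $t=\lambda$.

Suppose that $u$ is good for $t$. Let $\mB'=\mB_{t/2}$ if $t>\mu$, and $\mB'=\mB$ otherwise. In both cases $\frac12\mB_t\preceq\mB'\preceq\mB_t$, so $\mH=\cM(2u/\gamma)$ satisfies $\frac\gamma4\mH\preceq\mB'\preceq\mH$. Apply Theorem~\ref{thm:pre} to $\mB'$ with $\theta=\gamma/4$ and $\T_{pre}=\T_{solve}+\T_{root}$. In the first case the output is good for $t/2$, and we repeat. In the second case it is the required answer. There are $O(\log(2+\lambda/\mu))$ calls in all.
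\end{proof}

\subsection{Recovery from the Inverse}

This subsection is needed only for Theorems~\ref{thm:mmatrix} and~\ref{thm:lap}.

\begin{lem}\label{lem:inverse}
Let $\mu\mI\preceq\mK\preceq\lambda\mI$ with $\lambda,\mu>0$ known, and let $\T_{\mK}$ be the time to apply $\mK$. Suppose that $(\mK+t\mI)^{-1}$ is in the cone for all $t\ge0$, and that we know nonnegative weights representing $\mI$. Then we can find $w\ge0$ with $(1-\eps)\mK^{-1}\preceq\cM(w)\preceq\mK^{-1}$ in time $\Ot(\eps^{-5}(\T_{\mK}+\T_{MV}+\T_{QF}+\T_{root}))$.
\end{lem}
\begin{proof}
Put $\mK_t=\mK+t\mI$. We maintain $\mG=\cM(u)$ with $\frac12\mK_t^{-1}\preceq\mG\preceq\mK_t^{-1}$, starting from $t=\lambda$ and $\mG=\mI/(2\lambda)$. Let $\mN=\mK_{t/2}$ if $t>\mu$, and $\mN=\mK$ otherwise. Then $\frac14\mN^{-1}\preceq\mG\preceq\mN^{-1}$, so $\mE=\mI-\mN^{1/2}\mG\mN^{1/2}$ has spectrum in $[0,\frac34]$. Set $\gamma=1-\eps/3$, choose $r=O(\log(1/\eps))$ with $(3/4)^r\le\eps/3$, and define
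\[
\mB=\sum_{j=0}^{r-1}(\mI-\mG\mN)^j\mG=\mN^{-1/2}(\mI-\mE^r)\mN^{-1/2},
\qquad \mH=(\mN\mG\mN)^{-1}.
\]
We have $\gamma\mN^{-1}\preceq\mB\preceq\mN^{-1}\preceq\mH\preceq4\mN^{-1}$. Hence the cone element $\gamma\mN^{-1}$ lies between $\gamma\mB$ and $\mB$, and $\frac18\mH\preceq\mB\preceq\mH$. Applying $\mB$ or $\mH^{-1}$ takes $O(r)$ products with $\mG$ and $\mN$. If $\mC$ is a root of $\mG$, then $\mN\mC$ is a root of $\mH^{-1}$. Theorem~\ref{thm:pre} with accuracy $\eps/3$ therefore returns $w$ with $\gamma^3\mN^{-1}\preceq\cM(w)\preceq\mN^{-1}$. As $\gamma^3\ge1-\eps$, this either restores the invariant at $t/2$ or is the final answer. Again there are $O(\log(2+\lambda/\mu))$ calls.
\end{proof}

Both dictionaries below consist of $O(n^2)$ matrices $m_im_i^\top$, where the vectors $m_i$ have $O(n^2)$ nonzero entries in total. The matrix with columns $\sqrt{\alpha_i}\,m_i$ is a root of $\cM(\alpha)$, so $\T_{MV}$, $\T_{QF}$ and $\T_{root}$ are all $O(n^2)$. It suffices to find $\mG$: for $\eps=1/2$, each step $x\gets x+\mG(b-\mA x)$ at least halves the error in the norm defined by $\mA$.

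\begin{proof}[Proof of Theorem~\ref{thm:mmatrix}]
By Lemma~\ref{lem:mfacts}(a), $\mA$ splits into entrywise positive diagonal blocks. We treat them separately, so assume that $\mA$ is positive and $\nnz(\mA)=n^2$. Following \cite{JSS18}, let $x=\mA\one$, $\mD=\diag(x)$ and $\mK=\mD^{-1}\mA\mD^{-1}$. Then $\mK^{-1}$ is a Z-matrix with $\mK^{-1}\one=x>0$. By Lemma~\ref{lem:mfacts}(b), every $(\mK+t\mI)^{-1}=(\mI+t\mK^{-1})^{-1}\mK^{-1}$ is in the cone of the $\lap_{ij}$ and the $e_ie_i^\top$. Since $\lambda_{\min}(\mA)\le x_i\le\sqrt n\,\|\mA\|$, the condition number of $\mK$ is at most $n\kappa^3$. Apply Lemma~\ref{lem:inverse} with $\lambda=\tr\mK$ and $\mu=\lambda/(n^2\kappa^3)$, and return $\mG=\mD^{-1}\cM(w)\mD^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lap}]
The matrix $\mA$ has one diagonal block for each component of the graph. No block splits further, because its kernel is spanned by its all-ones vector. We can therefore read off the components and assume that the graph is connected, with $n\ge2$. Scale so that $\tr\mA=1$, and put $\mJ=\one\one^\top/n$ and $\mK=\mA+\mJ$. The nonzero eigenvalues of $\lap$ lie in $[w_{\min}/n^2,nw_{\max}]$, where $w_{\min}$ and $w_{\max}$ are the extreme nonzero weights. Thus $n^{-O(1)}\mI\preceq\mK\preceq\mI$. By Lemma~\ref{lem:mfacts}(b),
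\[
(\mK+t\mI)^{-1}=(\mI+t\lap)^{-1}\lap+\mJ/(1+t)
\]
is in the cone of the $\lap_{ij}$ and $\mJ$. So is $\mI=\mJ+\frac1n\sum_{i<j}\lap_{ij}$. Apply Lemma~\ref{lem:inverse} and drop the multiple of $\mJ$ from the output.
\end{proof}

\section{Building Spectral Approximations by Peeling}\label{sec:build}

It remains to prove Theorem~\ref{thm:pre}. Section~\ref{sec:scores} defines the one type of query that we use. Section~\ref{sec:peel} builds the one-sided oracle, Section~\ref{sec:two} uses it when $\mH=\mI$, and Section~\ref{sec:reduce} handles general $\mH$ and implements the queries.

\subsection{Scores}\label{sec:scores}

Fix a dictionary $\mA_1,\dots,\mA_d$. Write $\cA(w)=\sum_iw_i\mA_i$ and $\mA_S=\sum_{i\in S}\mA_i$.

\begin{defi}[\textbf{Score query}]
For a symmetric matrix $\mX$, an even integer $k\ge0$ and $\xi\in(0,1]$, the query $\Score(\mX^k,\xi)$ returns a vector $y$ with
\[
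\mA_i\bullet\mX^k\le y_i\le(1+\xi)\,\mA_i\bullet\mX^k\qquad\text{for all }i\in[d].
\]
Its \emph{cost} is $(k+1)/\xi^2$.
\end{defi}

The next two subsections are deterministic. Their conclusions hold for any valid answers to the queries.

\subsection{The One-Sided Oracle}\label{sec:peel}

Let $q$ be the least odd integer with $q\ge\max\{3,\log_2n\}$, and let $\rho=32q\lceil\log_2(16n^2d)\rceil$.

\begin{lem}[\textbf{Peeling}]\label{lem:peel}
Given $c\in\R^d$, queries of total cost $\Ot(1)$ suffice to find $v\ge0$ with
\[
\cA(v)\preceq\rho\mI\qquad\text{and}\qquad c^\top v\ge\OPT:=\max\{c^\top w: w\ge0,\ \cA(w)\preceq\mI\}.
\]
\end{lem}

\begin{algorithm}[ht]
\caption{$\mathtt{Peel}$, stated for $c=\one$}\label{alg:peel}
\begin{algorithmic}[1]
\State $\tau\gets\Score(\mI^0,1)$; \ $\tau_*\gets\min_i\tau_i$; \Comment{$\tr\mA_i\le\tau_i\le2\tr\mA_i$}
\State $S\gets S_0:=\{i:\tau_i\le4n\tau_*\}$; \ $v\gets0$;
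\While{$S\ne\emptyset$}
\State $y\gets\Score(\mA_S^{q-1},1)$; \ $\sigma\gets y(S)$;
\State $v\gets v+32\,\sigma^{-1/q}\,\one_S$;
\State $S\gets\{i\in S: y_i\le\sigma/(4|S|)\}$;
\EndWhile
\State \textbf{Return} $v$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Deleting the indices with $c_i\le0$ does not change $\OPT$. If none remain, return $v=0$. Otherwise replace $\mA_i$ by $\mA_i/c_i$ and rescale the variables, so that $c=\one$, and run Algorithm~\ref{alg:peel}. Consider a round that replaces $S$ by $S'$. Summing the scores over $S$ gives $\tr\mA_S^q\le\sigma\le2\tr\mA_S^q$.

\emph{There are few rounds.} By Lemma~\ref{lem:mono},
\[
\tr\mA_{S'}^q\le\mA_{S'}\bullet\mA_S^{q-1}\le y(S')\le\sigma/4\le\tfrac12\tr\mA_S^q .
\]
A nonempty $S\subseteq S_0$ has $\tau_*/2\le\tr\mA_S\le4nd\tau_*$, and hence $(\frac{\tau_*}{2n})^q\le\tr\mA_S^q\le(4nd\tau_*)^q$. So there are at most $1+q\log_2(8n^2d)\le\rho/32$ rounds, each of cost $q$. A round adds at most $32\mI$ to $\cA(v)$, because $\|\mA_S\|^q\le\sigma$. This proves $\cA(v)\preceq\rho\mI$.

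\emph{Each round pays for what it discards.} Let $w$ attain $\OPT$. Every index in $S\setminus S'$ has score above $\sigma/(4|S|)$, so
\[
\frac{\sigma}{4|S|}\,w(S\setminus S')\le w^\top y\le2\,\cA(w)\bullet\mA_S^{q-1}\le2\tr\mA_S^{q-1}\le2n^{1/q}(\tr\mA_S^q)^{1-1/q}\le4\sigma^{1-1/q}.
\]
The round therefore increases $\one^\top v$ by $32|S|\sigma^{-1/q}\ge2w(S\setminus S')$. Each index of $S_0$ is discarded at some point, so at the end $\one^\top v\ge2w(S_0)$.

\emph{The initial set holds half of the optimum.} Weight $1/\tau_*$ on an index minimizing $\tau_i$ is feasible, so $\OPT\ge1/\tau_*$. Since $w^\top\tau\le2\tr\cA(w)\le2n$, the weight of $w$ outside $S_0$ is at most $1/(2\tau_*)\le\OPT/2$. Hence $\one^\top v\ge2w(S_0)\ge\OPT$.
\end{proof}

\subsection{Solving the Identity Case by Averaging}\label{sec:two}

The factor $\rho$ lost by peeling will affect the number of iterations, but not the final accuracy.

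\begin{lem}[\textbf{Averaging}]\label{lem:two}
Suppose that $\gamma\mU\preceq\cA(w^*)\preceq\mU\preceq\mI$ for some $w^*\ge0$ and $\gamma\in(0,1]$, and let $\delta\in(0,\frac12]$. Queries of total cost $\Ot(\delta^{-5})$ suffice to find $w\ge0$ with
\[
\gamma\mU-\delta\mI\preceq\cA(w)\preceq\mU+\delta\mI .
\]
\end{lem}

We record both constraints in the affine map
\[
\mR(v)=(\cA(v)-\mU)\oplus(\gamma\mU-\cA(v)).
\]
Thus $\mR(w^*)\preceq\mzero$, and the goal is $\mR(w)\preceq\delta\mI$. Let $p=O(\delta^{-1}\log(2n))$ be the least odd positive integer with $(2en)^{1/p}\le1+\delta/2$. Set $T=6p^2\rho^2$ and $\xi=1/(12p\rho)$, so that $p\rho/(2T)=\xi$ and $24\xi^2=1/T$.

\begin{algorithm}[ht]
\caption{$\mathtt{Average}$}\label{alg:avg}
\begin{algorithmic}[1]
\State $\mX_0\gets\mI\oplus\mI$;
\For{$t=0,\dots,T-1$}
\State $c\gets\Score(\mZ_t^{p-1},\xi)-\Score(\mY_t^{p-1},\xi)$, where $\mX_t=\mY_t\oplus\mZ_t$;
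\State $v_t\gets$ the vector that Lemma~\ref{lem:peel} returns for $c$;
\State $\mX_{t+1}\gets\mX_t+\mR(v_t)/(2T)$;
\EndFor
\State \textbf{Return} $w=\frac1T\sum_tv_t$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{alg:avg}. Its queries have total cost $\Ot(Tp/\xi^2)=\Ot(\delta^{-5})$. We show by induction that, for $0\le t\le T$,
\begin{equation}\label{eq:inv}
\mX_t\succeq\mzero\qquad\text{and}\qquad\tr\mX_t^p\le2n(1+1/T)^t .
\end{equation}
By the choice of $p$, \eqref{eq:inv} implies $\mX_t\preceq(1+\delta/2)\mI$. Since $\mX_T=\mI+\frac12\mR(w)$, the case $t=T$ proves the lemma.

The case $t=0$ is clear. Assume \eqref{eq:inv} for some $t<T$, and drop the subscript $t$. Both blocks of $\mX$ are at most $\frac54\mI$, and their sum is $\mY+\mZ=2\mI-\frac{t}{2T}(1-\gamma)\mU\succeq\frac32\mI$. Hence $\mX\succeq\frac14\mI$.

Let $a_i=\mA_i\bullet\mY^{p-1}$ and $b_i=\mA_i\bullet\mZ^{p-1}$ be the exact scores, so that $|a_i-b_i+c_i|\le\xi(a_i+b_i)$. As $\cA(w^*)\preceq\mI$, Lemma~\ref{lem:peel} gives $c^\top(v-w^*)\ge0$ and $\cA(v+w^*)\preceq2\rho\mI$. Together with $\mR(w^*)\preceq\mzero$, these facts give
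\begin{align*}
\mX^{p-1}\bullet\mR(v)&\le\mX^{p-1}\bullet(\mR(v)-\mR(w^*))=(a-b)^\top(v-w^*)\\
&\le(a-b+c)^\top(v-w^*)\le\xi\,(a+b)^\top(v+w^*)\\
&=\xi\,\cA(v+w^*)\bullet(\mY^{p-1}+\mZ^{p-1})\le2\xi\rho\tr\mX^{p-1}\le8\xi\rho\tr\mX^p .
\end{align*}
Each block of $\mR(v)$ is a difference of two matrices between $\mzero$ and $\rho\mI$, so $\|\mR(v)\|\le\rho$. The step $\mE=\mR(v)/(2T)$ therefore satisfies $p\|\mE\|\le\xi\le\frac14$ and $p\,\mX^{p-1}\bullet\mE\le8\xi^2\tr\mX^p$. In particular $\mX+\mE\succeq\mzero$, and Lemma~\ref{lem:binom} gives
\[
\tr(\mX+\mE)^p\le(1+24\xi^2)\tr\mX^p=(1+1/T)\tr\mX^p.\qedhere
\]
\end{proof}

\subsection{Reduction to the Identity Case}\label{sec:reduce}

The last step is a change of coordinates that is never computed. We estimate the scores by sketching, as in \cite{SS08,LS17,JSS18}.

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
Apply Lemma~\ref{lem:two} with
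\[
\mA_i=\mH^{-1/2}\mM_i\mH^{-1/2},\qquad\mU=\mH^{-1/2}\mB\mH^{-1/2},\qquad\delta=\eps\gamma\theta/2 .
\]
Here $\theta\mI\preceq\mU\preceq\mI$, so $\delta\mI\preceq\frac{\eps\gamma}2\mU$. The output thus satisfies $(1-\frac\eps2)\gamma\mB\preceq\cM(w)\preceq(1+\frac\eps2)\mB$, and $w/(1+\frac\eps2)$ solves Problem~\ref{prob:main}.

We now implement $\Score(\mX^k,\xi)$. Every matrix $\mX$ that is queried is a linear combination of $\mI$, $\mU$ and the $\mA_i$, and we store only its coefficients. (The rescaling in Lemma~\ref{lem:peel} just rescales coefficients and scores.) So $\mX=z\mI+\mH^{-1/2}\mN\mH^{-1/2}$, for a known scalar $z$ and a known combination $\mN$ of $\mB$ and the $\mM_i$. Let $\mW$ be the given root of $\mH^{-1}$, and put
\[
\mP=z\mI+\mH^{-1}\mN=\mH^{-1/2}\mX\mH^{1/2},\qquad\mF=\mP^{k/2}\mW .
\]
Then $\mF\mF^\top=\mH^{-1/2}\mX^k\mH^{-1/2}$, and so $\mA_i\bullet\mX^k=\tr(\mF^\top\mM_i\mF)$.

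For a Gaussian vector $g$, computing $x=\mF g$ takes $O(k+1)$ oracle calls. One further call gives $x^\top\mM_ix=g^\top\mF^\top\mM_i\mF g$ for all $i$. Use Fact~\ref{fact:trace} with accuracy $\xi/3$ and divide the averages by $1-\xi/3$. Since $\frac{1+\xi/3}{1-\xi/3}\le1+\xi$, this answers the query with $\Ot((k+1)/\xi^2)$ oracle calls. Each query uses fresh samples, so a union bound over the queries and the indices costs only a logarithmic factor. Outside the queries, each round of either loop does $O(d)$ work. The total time is $\Ot(\delta^{-5}(\T_{\mB}+\T_{pre}+\T_{MV}+\T_{QF}))$.
\end{proof}

\appendix
\section{Facts about $M$-Matrices}\label{sec:mfacts}

These standard facts also appear in \cite{JSS18}. We use them only for Theorems~\ref{thm:mmatrix} and~\ref{thm:lap}.

\begin{lem}\label{lem:mfacts}
Let $\mN$ be a symmetric PSD Z-matrix.
\begin{itemize}
\item[(a)] If $\mN\succ\mzero$, then up to a permutation of the indices $\mN^{-1}$ is block diagonal with entrywise positive blocks.
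\item[(b)] If $\mN\one\ge0$ and $t\ge0$, then $(\mI+t\mN)^{-1}\mN$ is a symmetric Z-matrix with nonnegative row sums. The row sums vanish if $\mN\one=0$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The matrix $\mQ=\mI-\mN/\|\mN\|$ is entrywise nonnegative and has $\|\mQ\|<1$, so $\|\mN\|\,\mN^{-1}=\sum_{k\ge0}\mQ^k$. Entry $(i,j)$ of this sum is positive if $i$ and $j$ lie in the same component of the graph of $\mQ$, and zero otherwise.

(b) The case $t=0$ is the hypothesis. For $t>0$, part (a) shows that $(\mI+t\mN)^{-1}$ is entrywise nonnegative. Hence $(\mI+t\mN)^{-1}\mN=\frac1t(\mI-(\mI+t\mN)^{-1})$ is a symmetric Z-matrix. Its vector of row sums is $(\mI+t\mN)^{-1}(\mN\one)$, which gives both remaining claims.
\end{proof}

\end{document}
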